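# One menu for all prices: distribution-free calibration of hybrid insurance under the exponential ratio criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contracts that indemnify the loss in some situations and switch to an index-based payoff in others. They are evaluated by the exponential criterion of Lopez and Nkameni, which depends on the ratio of compensation to loss and on an aversion to price. We ask whether the payoff can be calibrated once for all policyholders, knowing neither their preferences nor the tail of the loss. The answer is positive when the reference triggers have finite VC dimension $v$ and the reference payoffs, with their multiples, have finite pseudo-dimension $d$. From $n$ i.i.d. observations, we build one nested family of payoffs. With high probability, after rescaling by the risk aversion, it matches the coverage of every reference contract at no greater premium, up to an error of order $(d+v)\log n/n$. No moment condition is needed. The resulting menu can be given sufficient premiums so that, for every bounded non-decreasing price aversion, the regret is at most of order $\sqrt{v/n}+(d/n)\log(en/d)$. This rate is optimal in the worst case when the price aversion is continuous and non-constant and the index-based part has a strictly lower loading.

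**Key words:** Parametric insurance; heavy-tailed losses; aggregation; minimax regret.

**Short title:** One menu of hybrid contracts for all prices.

## 1 Introduction

For natural disasters and cyber events, full indemnification is often too expensive, and its premium may be infinite. One response is to keep traditional insurance for ordinary claims and to settle the others by a payoff computed from an index. Lopez and Nkameni (2025a) study this hybrid product. They evaluate a compensation $X$ for a loss $Y$ by

$$E\left[L\left(X/Y-f(\pi)\right)\right],$$

where $\pi$ is the premium, $f$ describes the aversion to price, and $L(x)=-e^{-\mu x}$ in their applications. Because it uses a ratio, the criterion remains meaningful however heavy the tail is.

Two difficulties remain when the product is calibrated from data. First, the premium is still the expectation of a possibly heavy-tailed variable, and it cannot be estimated uniformly over all distributions (Bahadur and Savage, 1956). Second, the best contract depends on $\mu$ and $f$, which the insurer does not know and which vary between customers. Separate calibrations give unrelated payoffs, so that a more expensive contract may pay less after some events.

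This leads to the question of this paper. *Is there a single nested family of payoffs, computed without a model for the tail and without knowledge of the preferences, that does as well as the whole reference family at every price?*

We show that there is, for the exponential criterion and reference families of finite dimension. It matches each reference contract at no greater true premium, even though that premium may be impossible to estimate. The loss of coverage is of order $1/n$, up to dimensions and logarithms. After the menu has been priced, the regret is at most of order

$$\sqrt{\frac vn}+\frac dn\log\frac{en}{d},$$

where $v$ measures the complexity of the triggers and $d$ that of the payoffs. Under the conditions of Theorem 4.1, both terms are necessary even for bounded losses and a known distribution of the index. In this worst-case sense, heavy tails cost nothing.

**Review of literature.**

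Optimal index-based contracts for a known distribution are studied by Zhang et al. (2019), Avanzi et al. (2025) and Maier and Scherer (2026). Hybrid products also appear in Zhang (2024) and Lopez and Nkameni (2025b). Calibration usually consists in maximizing an empirical criterion over a family, as in Chen et al. (2024). The closest result is Theorem 3.2 of Lopez and Nkameni (2025a). It is an asymptotic expansion for the maximizer of an approximate criterion, under a conditional Pareto-type model, with fixed trigger, preferences and dimension. Our bounds concern the exact criterion in finite samples, and are uniform in the distribution and the preferences.

Learning once for many objectives is known as omniprediction (Gopalan et al., 2022). Hu et al. (2023) add constraints, and Garg and Li (2026) treat nonlinear allocation problems with integrable outcomes. Chernov and Vovk (2009) extend the aggregation method of Vovk (1990) to finitely many mixable proper losses at once, and their approach inspired Lemma 3.1. Their rate does not extend to infinite families of losses in general (Liu et al., 2026).

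We borrow several other ideas. Weights that are updated only on a subset come from Freund et al. (1997); see also Tosh and Hsu (2022). Aggregation after an empirical covering, and sparse families as a source of logarithmic lower bounds, appear in Rakhlin et al. (2017). Modified sequential losses give high-probability bounds in van der Hoeven et al. (2023). Mourtada et al. (2021) remove moment conditions on the covariates in regression by truncating and leaving the reference family. The rate $\sqrt{v/n}$ is classical for binary decisions (Kitagawa and Tetenov, 2018).

To our knowledge, the new elements are an aggregation inequality for unbounded payoffs that keeps them nested across prices, the resulting comparison at equal premium without moments, and the optimal rate for this criterion.

**Structure of the paper.**

1. Section 2 defines the contracts, the criterion and the reference family.
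2. Section 3 constructs the menu and gives its convergence rates.
3. Section 4 gives lower bounds, and shows that methods which select a reference contract cannot reach these rates.

All proofs are gathered in Section 6, after the conclusion.

## 2 Hybrid contracts and the ratio criterion

We describe the product in Section 2.1, its evaluation in Section 2.2, and our only structural assumption in Section 2.3.

### 2.1 Contracts and premiums

Let $Y\ge0$ be the loss and $W\in\mathcal W$ the covariates observed after the event. Their joint distribution $P$ is arbitrary, and is the same for all policyholders. A hybrid contract pays

$$X(A,M,a)=\min(Y,M)\,\mathbf 1_{W\notin A}+a(W)\,\mathbf 1_{W\in A}.$$

Here $A\subset\mathcal W$ is the trigger, $M\in[0,\infty]$ is a limit, and $a:\mathcal W\to[0,\infty)$ is the payoff. The product of Lopez and Nkameni (2025a) corresponds to $A=\{T>s\}$, $M=\infty$ and $a=s\phi$. Their idealized trigger is obtained by appending $\mathbf 1_{Y>s}$ to $W$. The choice $A=\emptyset$ gives a capped indemnity contract.

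Let $\tau^t\ge\tau^i\ge0$ be the loadings of the traditional and index-based parts, and $\chi=(1+\tau^t)/(1+\tau^i)\ge1$. In units of $1+\tau^i$, the premium is

$$\pi(X)=\chi E[X\mathbf 1_{W\notin A}]+E[X\mathbf 1_{W\in A}]\in[0,\infty].$$

### 2.2 The criterion

A policyholder is described by $\mu>0$ and a bounded non-decreasing function $f:[0,\infty)\to[0,\infty)$. We write $f(\infty)=\sup f$. The value of the contract $X$ sold at price $p$ is

$$\mathfrak L(X,p)=-E\left[e^{-\mu(X/Y-f(p))}\right]=-e^{\mu f(p)}D_\mu(X),\qquad D_\mu(X)=E\left[e^{-\mu X/Y}\right].$$

We set $X/Y=1$ whenever $Y=0$, so that a payment in the absence of loss brings no benefit. A small value of $D_\mu$ means good coverage.

### 2.3 The reference family

Fix a family $\mathcal A$ of triggers, a family $\mathcal F$ of payoffs, and a set $\mathcal M\subset(0,\infty)$ of possible values of $\mu$. The *reference contracts* are the $X(A,M,a)$ with $A\in\mathcal A$, $M\in[0,\infty]$ and $a\in\mathcal F$. Let $\mathfrak L^\star$ be the supremum of $\mathfrak L(X,\pi(X))$ over these contracts. The *regret* of $(X,p)$ is $\mathfrak L^\star-\mathfrak L(X,p)$.

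The pseudo-dimension of a class of functions is the VC dimension of its subgraphs $\{(w,t):t<a(w)\}$.

**Assumption 1.** *The class $\mathcal A$ has VC dimension at most $v$, and $\mathcal G=\{\mu a:\mu\in\mathcal M,\ a\in\mathcal F\}$ has pseudo-dimension at most $d$, where $1\le v,d\le n$.*

As usual, suprema over these classes are assumed measurable. If $\mathcal M$ is a single point, or if $\mathcal F$ is stable under positive multiples, then $\mathcal G$ and $\mathcal F$ have the same pseudo-dimension. For example, log-linear payoffs with $k$ coefficients, including an intercept, allow $d=k$ and $\mathcal M=(0,\infty)$. All thresholds on a given score $T$ form a class with $v=1$. The payoffs need not be bounded or integrable.

## 3 A menu calibrated once for all prices

Section 3.1 gives the inequality behind the method, Section 3.2 the construction, and Section 3.3 the main results. We observe $4n$ i.i.d. copies of $(Y,W)$, split into four blocks of size $n$. In the upper bounds, $C,C_0,C_1$ denote constants that depend only on $\chi$.

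### 3.1 Combining payoffs at several prices

Let $g(x,y)=e^{-x/y}$ for $y>0$, and $g(x,0)=0$. Then

$$D_\mu(X)=e^{-\mu}\,\mathbb P(Y=0)+E[g(\mu X,Y)].\tag{3.1}$$

For a shadow price $\lambda>0$, put $\ell_\lambda(x,y)=g(x,y)+\lambda x$. Since $y^{-1}e^{-x/y}\le1/x$,

$$\ell_\lambda(\min(x,1/\lambda),y)\le\ell_\lambda(x,y)\qquad\text{for all }x,y\ge0.\tag{3.2}$$

Thus amounts above $1/\lambda$ are never worth their price, whatever the loss.

Given $0<\lambda_1<\dots<\lambda_K$, and with the convention $x_{K+1}=0$, define

$$S(x)=\sum_{k=1}^K\lambda_k(x_k-x_{k+1}),\qquad\mathcal D=\{x\in\mathbb R^K:\ x_1\ge\dots\ge x_K\ge0,\ S(x)\le2\}.$$

An element of $\mathcal D$ can be read as a demand curve with area $S(x)$. The set $\mathcal D$ is convex and compact, and $\lambda_kx_k\le2$ on it.

**Lemma 3.1.** *Consider finitely many weights $\omega_j\ge0$, indices $k_j\in\{1,\dots,K\}$ and amounts $a_j\ge0$. There exists $x\in\mathcal D$, depending measurably on the weights and amounts, such that for every $y\ge0$,*

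$$\sum_j\omega_j\exp\left\{\ell_{\lambda_{k_j}}(x_{k_j},y)-\ell_{\lambda_{k_j}}(a_j,y)\right\}\le\sum_j\omega_j.\tag{3.3}$$

The proof is in Section 6.1. For one price, and without the area constraint, one could take $x=-\lambda^{-1}\log(\sum_j\omega_je^{-\lambda a_j}/\sum_j\omega_j)$. The lemma says that all prices can be served together by a decreasing curve, even if the proposed amounts are in no particular order. The bound on the area will allow the whole menu to be priced without an extra logarithmic factor.

### 3.2 Construction of the menu

Fix $\delta\in(0,1)$ and let

$$\varepsilon_n=\frac{d\log(en/d)+v\log(en/v)+\log(1/\delta)}n,\qquad\epsilon=C_0\varepsilon_n,\qquad\eta=C_1\sqrt{\frac{v+\log(1/\delta)}n},$$

with $C_0,C_1$ large enough. If $\epsilon>1/4$, we offer only the null contract at price zero, and the results below are trivial. Otherwise, each of the following steps uses its own block of data.

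**Step 1: a grid of prices.** Let $\mathcal Q$ contain the number $1$ and those positive order statistics of the losses whose rank is a multiple of $\lceil\epsilon n\rceil$. Let $\lambda_1<\dots<\lambda_K$ be the distinct numbers

$$i\epsilon^2/(\chi q),\qquad q\in\mathcal Q,\quad1\le i\le\lceil3\chi/\epsilon^3\rceil.$$

**Step 2: finite families.** Draw independent standard exponential variables $U_i$ and uniform variables $V_i$ on $[0,1]$. Consider the points $(W_i,Y_iU_i)$ and $(W_i,V_i/\lambda_k)$, for $i\le n$ and $k\le K$. Let $\hat{\mathcal G}\subset\mathcal G$ contain one function for each trace of the subgraphs on these points. Let $\hat{\mathcal A}\subset\mathcal A$ contain one set for each trace on the $W_i$.

**Step 3: aggregation.** A candidate $j$ consists of $k_j\le K$, $A_j\in\hat{\mathcal A}$, $a\in\hat{\mathcal G}$ and $q\in\mathcal Q$. It proposes the payoff $a_j=\min(a,q/\epsilon,1/\lambda_{k_j})$ and starts with weight $\omega_{j,0}=1$.

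For $t=1,\dots,n$ and each $w$, let $x_t(w)\in\mathcal D$ be given by Lemma 3.1 with weights $\omega_{j,t-1}\mathbf 1_{w\in A_j}$ and amounts $a_j(w)$. Then set

$$u_{j,t}=\mathbf 1_{W_t\in A_j}\left\{\ell_{\lambda_{k_j}}(x_{t,k_j}(W_t),Y_t)-\ell_{\lambda_{k_j}}(a_j(W_t),Y_t)\right\},\qquad\omega_{j,t}=\omega_{j,t-1}\frac{1+e^{u_{j,t}}}2.$$

Define $\xi_{\lambda_k}=n^{-1}\sum_tx_{t,k}$. Interpolate linearly in $1/\lambda$ between grid points, and put $\xi_\infty=0$. For $\lambda\in\Lambda=[\lambda_1,\lambda_K]\cup\{\infty\}$, the value $\xi_\lambda(w)$ is non-increasing in $\lambda$ and at most $2/\lambda$.

**Step 4: pricing.** The *menu* for the value $\mu$ consists of the contracts

$$X(A,M,\xi_\lambda/\mu),\qquad A\in\mathcal A,\quad\lambda\in\Lambda,\quad0\le M\le1/(\chi\mu\lambda).$$

The index $\lambda=\infty$ gives the null contract. Let $\hat\pi$ and $\hat D_\mu$ be the empirical versions of $\pi$ and $D_\mu$ on the last block. A contract with index $\lambda$ is sold at the price

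$$\hat p(X)=\hat\pi(X)+\eta/(\mu\lambda).$$

The function $f$ is never used, and the same $\xi_\lambda$ serve for all $\mu\in\mathcal M$.

### 3.3 Convergence rates

The first result compares contracts at equal premium.

**Theorem 3.2.** *Under Assumption 1, for every $P$, the following holds with probability at least $1-\delta$. For every $\mu\in\mathcal M$ and every reference contract $X$, the menu contains a contract $X'$ with the same trigger such that*

$$\pi(X')\le\pi(X)\qquad\text{and}\qquad D_\mu(X')\le D_\mu(X)+C\varepsilon_n.$$

The first inequality is between true premiums and has no error term. The second has an error of order $(d+v)\log n/n$ for fixed $\delta$, although $D_\mu(X)$ itself can in general be estimated only to order $n^{-1/2}$.

The identity of $X'$ depends on $P$. The next result concerns the choice a policyholder can actually make. Let $\hat X$ maximize $-e^{\mu f(\hat p(X))}\hat D_\mu(X)$ over the menu, up to an error $\eta$.

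**Theorem 3.3.** *Under Assumption 1, for every $P$, the following hold with probability at least $1-\delta$, simultaneously for all $\mu\in\mathcal M$.*

1. *Every contract of the menu satisfies $\hat p(X)\ge\pi(X)$.*
2. *For every bounded non-decreasing $f\ge0$,*

$$\mathfrak L^\star-\mathfrak L(\hat X,\hat p(\hat X))\le Ce^{\mu f(\infty)}\left(\sqrt{\frac{v+\log(1/\delta)}n}+\frac dn\log\frac{en}d\right).$$

Both theorems are proved in Sections 6.2 to 6.4. Point 1 protects the insurer against underpricing, and the cost of this protection is included in point 2.

The payoffs contribute only to the second term. With a threshold on a given score, they may have dimension as large as $\sqrt n/\log n$ while the regret remains of order $n^{-1/2}$.

## 4 Limits of any calibration method

We show in Section 4.1 that the rate of Theorem 3.3 is optimal, and in Section 4.2 that it requires payoffs outside $\mathcal F$. Here $\mathcal M=\{\mu\}$, and $f$ is fixed, continuous and non-constant. This covers the logistic and rational functions of Lopez and Nkameni (2025a). Contracts are sold at their true premium, and $c>0$ depends only on $\mu$, $f$ and $\chi$.

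### 4.1 Lower bounds

A *procedure* is any possibly randomized map from the $4n$ observations to a contract $I(Y,W)\mathbf 1_{W\notin A}+a(W)\mathbf 1_{W\in A}$. The set $A$ and the non-negative functions $I$ and $a$ are unrestricted.

**Theorem 4.1.** *Assume $\chi>1$ and $1\le v,d\le n$. In each case below, there exist a finite set $\mathcal W$, families $\mathcal A,\mathcal F$ as described, and a set $\mathcal P$ of distributions with bounded losses and a common law of $W$. For every procedure, the stated bound holds with probability at least $1/8$ under some $P\in\mathcal P$.*

1. *With one payoff, and triggers of VC dimension at most $v$, the regret is at least $c\sqrt{v/n}$.*
2. *With one trigger, and payoffs of pseudo-dimension at most $d$, the regret is at least $c(d/n)\log(en/d)$.*

The proof is in Section 6.5. For fixed $\delta<1/8$, Theorems 3.3 and 4.1 determine the minimax regret up to constants, in the worst case over families satisfying Assumption 1. Since the law of $W$ is known in these examples, additional observations of the index alone cannot improve this rate.

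One might expect the trigger, a binary decision, to need fewer data than a payoff approximating a heavy-tailed loss. At equal dimension and in the worst case, the opposite is true.

### 4.2 Comparison with selection inside the family

Both estimators of Lopez and Nkameni (2025a) return a reference contract. The following bounds apply to every method that does so.

**Proposition 4.2.** *Let $\mathcal A=\{\mathcal W\}$, and consider a procedure that selects a payoff in $\mathcal F$. It may use any finite number $m$ of additional observations of $W$.*

1. *Let $\mathcal W=\mathbb R$ and $\mathcal F=\{w\mapsto\theta w_++(1-\theta)w_-:0\le\theta\le1\}$. For every $n$ and $m$, there is a distribution with Pareto tail under which, with probability at least $1/4$, the regret is at least $\frac12e^{-\mu}(e^{\mu f(\infty)}-e^{\mu f(0)})$.*
2. *For $d\le n$, there is a family of $2^d$ bounded payoffs for which every such procedure has regret at least $c\sqrt{d/n}$ with probability at least $1/8$, under some distribution with bounded losses.*

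The proof is in Section 6.6. Theorem 3.3 applies to both families, and gives a regret of order $n^{-1/2}$ for the first. The unfavorable distribution depends on $n$, so these bounds do not contradict asymptotic results for a fixed regular model, where faster rates are possible.

## 5 Conclusion

Under the exponential ratio criterion, one nested family of payoffs can replace a reference family of finite dimension at all prices. Its calibration requires no assumption on the tail, and its premiums are sufficient with high probability. In the setting of Section 4.1, its worst-case regret cannot be improved even for bounded losses.

These results concern the amount of data required. The construction enumerates a number of candidates exponential in $d+v$, and we have not implemented it. Its payoffs need not respect a floor or other shape constraints imposed on $\mathcal F$. The proofs use the exponential form of $L$ and do not cover $L(x)=x$. A computationally efficient version would be a natural next step.

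## 6 Appendix

Section 6.1 proves Lemma 3.1, and Section 6.2 analyzes Steps 1 to 3. The upper bounds follow in Sections 6.3 and 6.4, and the lower bounds in Sections 6.5 and 6.6.

### 6.1 Proof of Lemma 3.1

**Step 1: a linear bound.** Fix $y\ge0$ and let $\sigma(x)=-\partial_xg(x,y)$. This function is non-negative and non-increasing, and $\int_0^\infty\sigma\le1$.

The function $e^{-g(\cdot,y)}$ is concave. Indeed, it is constant for $y=0$, and for $y>0$ its second derivative is $y^{-2}e^{-g}(g^2-g)\le0$. Its tangent at $x$ gives

$$e^{g(x,y)-g(a,y)}\le1+\sigma(x)(a-x).$$

Multiply by $e^u$, where $u=\lambda(x-a)$, and use $ue^u\ge e^u-1$. We obtain

$$e^{\ell_\lambda(x,y)-\ell_\lambda(a,y)}-1\le(\lambda-\sigma(x))\,\frac{e^{\lambda(x-a)}-1}\lambda.$$

Define $H_k(z)=\lambda_k^{-1}\sum_{j:k_j=k}\omega_j(e^{\lambda_k(z-a_j)}-1)$, which does not depend on $y$. It suffices to find $x\in\mathcal D$ such that, for all $y$,

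$$\sum_kH_k(x_k)(\lambda_k-\sigma(x_k))\le0.\tag{6.1}$$

**Step 2: choice of $x$.** Write $\Delta_k=x_k-x_{k+1}$ and

$$F_k(x)=H_k(x_k)+\kappa\,(S(x)-1)_+\,\Delta_k.$$

On the compact face $\{S=2\}$ of $\mathcal D$, we have $\sum_k\Delta_kx_k\ge\sum_k\Delta_k^2>0$. We can therefore choose $\kappa$ so large that $\langle F(x),x\rangle>0$ on this face.

Apply Brouwer's theorem to the map sending $x$ to the Euclidean projection of $x-F(x)$ on $\mathcal D$. A fixed point satisfies

$$\langle F(x),x'-x\rangle\ge0\qquad\text{for all }x'\in\mathcal D.$$

Taking $x'=0$ shows that $S(x)<2$. Hence $\langle F(x),h\rangle\ge0$ for each direction $h$ such that $x+th$ is non-negative and non-increasing for small $t>0$. Call such directions admissible.

**Step 3: verification.** Let $k_0$ be the number of positive coordinates of $x$. For $k>k_0$, we have $F_k(x)=H_k(0)\le0$. The direction $(\mathbf 1_{k>k_0})_k$ is admissible, so all these $F_k(x)$ vanish.

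The direction $h_k=(\sigma(x_k)-\lambda_k)\mathbf 1_{k\le k_0}$ is also admissible, because $x_k=x_{k+1}>0$ implies $h_k>h_{k+1}$. Therefore $\sum_kF_k(x)(\lambda_k-\sigma(x_k))\le0$, that is,

$$\sum_kH_k(x_k)(\lambda_k-\sigma(x_k))\le-\kappa\,(S(x)-1)_+\Big(S(x)-\sum_k\Delta_k\sigma(x_k)\Big).$$

Since $\sum_k\Delta_k\sigma(x_k)\le\int_0^{x_1}\sigma\le1$, the right-hand side is non-positive. This proves (6.1).

Finally, the requirement that (3.3) hold for all $y$ is a closed condition on $(\omega,a,x)$, and $\mathcal D$ is compact. The lexicographically smallest solution is thus a Borel function of $(\omega,a)$. ∎

### 6.2 Technical lemma on the first three steps

For a payoff $a$, write $R_\lambda(a;A)=E[\mathbf 1_{W\in A}\,\ell_\lambda(a(W),Y)]$, where the expectation is over a new observation.

**Lemma 6.1.** *With probability at least $1-3\delta/4$, both of the following hold.*

1. *Every interval of $(0,\infty)$ disjoint from $\mathcal Q$ contains $Y$ with probability at most $4\epsilon$.*
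2. *For all $k\le K$, $A\in\mathcal A$, $a\in\mathcal G$ and $q\in\mathcal Q$,*

$$R_{\lambda_k}(\xi_{\lambda_k};A)\le R_{\lambda_k}(\min(a,q/\epsilon);A)+C\epsilon.$$

**Proof.** We have $|\mathcal Q|\le1+1/\epsilon$, $K\le C\epsilon^{-4}$ and $1/\epsilon\le n/d$. Sauer's lemma gives $|\hat{\mathcal G}|\le(en(K+1)/d)^d$ and $|\hat{\mathcal A}|\le(en/v)^v$. The number $N\ge K$ of candidates therefore satisfies

$$\log(4N/\delta)\le Cn\varepsilon_n,\tag{6.2}$$

with $C$ independent of $C_0\ge1$.

**Step 1: the grid.** Represent the losses as the quantile transforms of uniform variables. Consider the cells $(2i\epsilon,2(i+1)\epsilon)$ contained in $(0,1)$. By Chernoff's bound, each contains at least $\epsilon n$ of the uniform variables, except with total probability at most $\epsilon^{-1}e^{-\epsilon n/4}\le\delta/4$.

The preimage of an interval of probability greater than $4\epsilon$ contains such a cell. The interval then contains at least $\lceil\epsilon n\rceil$ consecutive order statistics, hence a point of $\mathcal Q$. This proves point 1.

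**Step 2: the finite families.** We use the $\epsilon$-net theorem (Blumer et al., 1989). If a class of sets has at most $G$ traces on any $2n$ points and $n\epsilon\ge8$, the probability that an i.i.d. sample of size $n$ misses some set of mass greater than $\epsilon$ is at most $2G\,2^{-\epsilon n/2}$.

Apply it to symmetric differences of subgraphs, with $G=(2en/d)^{2d}$, under the $K+1$ laws of $(W,YU)$ and $(W,V/\lambda_k)$. Apply it also to symmetric differences of triggers, with $G=(2en/v)^{2v}$. For $C_0$ large, the total probability of failure is at most $\delta/4$. Outside this event, every subgraph or trigger differs from its representative by mass at most $\epsilon$ under each corresponding law.

For $0\le x<x'\le1/\lambda_k$,

$$|\ell_{\lambda_k}(x,y)-\ell_{\lambda_k}(x',y)|\le\mathbb P(x\le yU<x')+\mathbb P(x\le V/\lambda_k<x').$$

Consequently, if $a'$ represents $a$ and $0\le z\le1/\lambda_k$,

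$$E\left|\ell_{\lambda_k}(\min(a(W),z),Y)-\ell_{\lambda_k}(\min(a'(W),z),Y)\right|\le2\epsilon.\tag{6.3}$$

**Step 3: the aggregation.** Condition on the first two blocks and on the auxiliary variables. By Lemma 3.1, the total weight never increases, so $\omega_{j,n}\le N$. Moreover $u_{j,t}\le3$.

Let $\beta=e^{-3}$ and $\varphi(u)=((1+e^u)/2)^{-\beta}$. The sign of $\varphi''(u)$ is that of $\beta e^u-1$. Thus $\varphi$ is concave on $(-\infty,3]$, where it is bounded by its tangent $1-\beta u/2$. Writing $E_{t-1}$ for the expectation given the past, we get $E_{t-1}\varphi(u_{j,t})\le\exp(-\frac\beta2E_{t-1}u_{j,t})$. Since $\prod_t\varphi(u_{j,t})=\omega_{j,n}^{-\beta}$, it follows that

$$E\Big[\omega_{j,n}^{-\beta}\exp\Big(\frac\beta2\sum_tE_{t-1}u_{j,t}\Big)\Big]\le1.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/4$, every $j$ satisfies

$$\sum_tE_{t-1}u_{j,t}\le2\log N+2e^3\log(4N/\delta).$$

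For $k=k_j$, we have $E_{t-1}u_{j,t}=R_{\lambda_k}(x_{t,k};A_j)-R_{\lambda_k}(a_j;A_j)$. Convexity of $\ell_\lambda(\cdot,y)$ and (6.2) give

$$R_{\lambda_k}(\xi_{\lambda_k};A_j)\le R_{\lambda_k}(a_j;A_j)+C\varepsilon_n.$$

Given $(k,A,a,q)$, apply this to the candidate formed from the representatives of $A$ and $a$. Returning to $a$ costs at most $2\epsilon$, by (6.3). Returning to $A$ costs at most $3\epsilon$, since the difference of the integrands is bounded by $3$ in absolute value. Finally, (3.2) removes the cap $1/\lambda_k$. ∎

### 6.3 Proof of Theorem 3.2

The theorem is the case $h=0$ of the following statement.

**Proposition 6.2.** *On the event of Lemma 6.1, let $h\in[0,1]$, $\mu\in\mathcal M$, and let $X=X(A,M,a)$ be a reference contract. The menu contains a contract $X'$, with trigger $A$ and some index $\lambda$, such that*

$$\pi(X')+h/(\mu\lambda)\le\pi(X),\qquad D_\mu(X')\le D_\mu(X)+h+C\epsilon.$$

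**Proof.** Put $Z=\mu X$ and $\Pi=\pi(Z)=\mu\pi(X)$, so that $E[Z]\le\Pi$. If $\Pi=0$, take the null contract. Assume $\Pi>0$.

**Step 1: reduction to a scale covered by the grid.** Let $q$ be the largest element of $\mathcal Q\cup\{0\}$ not exceeding $\Pi/\epsilon$, and let $\bar Z=\min(Z,q/\epsilon)$. The difference $g(\bar Z,Y)-g(Z,Y)$ vanishes when $Y=0$. Otherwise, it is at most:

- $e^{-1/\epsilon}\le\epsilon$ when $Y\le q$;
- $1$ when $q<Y\le\Pi/\epsilon$, an event of probability at most $4\epsilon$;
- $Z/Y\le\epsilon Z/\Pi$ when $Y>\Pi/\epsilon$, an event that is empty if $\Pi=\infty$.

Hence

$$E[g(\bar Z,Y)]\le E[g(Z,Y)]+6\epsilon.\tag{6.4}$$

If $q=0$, the null contract is again suitable. Otherwise, let $b=\min(\Pi,\chi q/\epsilon)$. Then $\pi(\bar Z)\le b$ and $\epsilon q\le b\le\chi q/\epsilon$.

The grid contains the positive multiples of $\epsilon^2/(\chi q)\le\epsilon/b$, up to at least $3/(\epsilon q)\ge3/b$. Thus $\lambda_1\le\epsilon/b$, and every point of $[\lambda_1,3/b]$ lies in a grid interval of length at most $\epsilon/b$.

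**Step 2: choice of the price.** Define

$$Z_\lambda=\min(\bar Z,1/(\chi\lambda))\,\mathbf 1_{W\notin A}+\xi_\lambda(W)\,\mathbf 1_{W\in A}.$$

The contract $Z_\lambda/\mu$ is in the menu. The function $\lambda\mapsto\pi(Z_\lambda)+h/\lambda$ is continuous and at most $3/\lambda$. Let $\lambda$ be the smallest point of $[\lambda_1,3/b]$ where it is at most $b$. Since $b\le\Pi$, the contract $X'=Z_\lambda/\mu$ satisfies the first claim.

Either the function equals $b$ at this point, or $\lambda=\lambda_1$. In both cases,

$$\lambda(b-\pi(Z_\lambda))\le h+\epsilon.\tag{6.5}$$

**Step 3: coverage.** Write $\xi_\lambda=\sum_l\alpha_l\xi_{\lambda_l}$, a convex combination over two grid points within $\epsilon/b$ of $\lambda$. Let $\bar a=\min(\mu a,q/\epsilon)$. Both $E[\xi_\lambda(W)\mathbf 1_{W\in A}]$ and $E[\bar a(W)\mathbf 1_{W\in A}]$ are at most $b$. By convexity and Lemma 6.1,

$$R_\lambda(\xi_\lambda;A)\le\sum_l\alpha_lR_{\lambda_l}(\xi_{\lambda_l};A)+\epsilon\le\sum_l\alpha_lR_{\lambda_l}(\bar a;A)+(C+1)\epsilon\le R_\lambda(\bar a;A)+(C+2)\epsilon.$$

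On $\{W\notin A\}$, (3.2) gives $\ell_{\chi\lambda}(Z_\lambda,Y)\le\ell_{\chi\lambda}(\bar Z,Y)$. Adding the two parts,

$$E[g(Z_\lambda,Y)]+\lambda\pi(Z_\lambda)\le E[g(\bar Z,Y)]+\lambda b+C\epsilon.$$

The second claim follows from (6.4), (6.5) and (3.1). ∎

### 6.4 Proof of Theorem 3.3

**Step 1: uniform estimation over the menu.** Condition on Steps 1 to 3 of the construction. We show that, with probability at least $1-\delta/4$, for all $\mu$ and all contracts of the menu,

$$|\hat D_\mu(X)-D_\mu(X)|\le\eta,\qquad|\hat\pi(X)-\pi(X)|\le\eta/(\mu\lambda).\tag{6.6}$$

We use a standard bound. For a class of $[0,2]$-valued functions of pseudo-dimension at most $D\ge1$, empirical and true means differ uniformly by at most $C\sqrt{(D+\log(1/\delta'))/n}$, with probability at least $1-\delta'$. This follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996) and the bounded differences inequality.

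Call a *chain* a pointwise totally ordered family of $[0,2]$-valued functions of $(y,w)$. Multiply its members by the functions $\mathbf 1_{w\in A}$, $A\in\mathcal A$. The resulting subgraphs have at most $(r+1)(er/v)^v$ traces on $r\ge v$ points, so this class has pseudo-dimension at most $Cv$. The same holds with $\mathbf 1_{w\notin A}$.

We apply the bound to the classes built from four chains:

- the indicators of all half-lines $\{y>t\}$ and $\{y\ge t\}$;
- the functions $g(\xi_\lambda(w),y)$, for $\lambda\in\Lambda$;
- the functions $G_k=\sum_{l\ge k}\lambda_l\Delta_l$, for $k\le K$;
- the functions $G'_k=\sum_{l\ge k}(\lambda_l-\lambda_k)\Delta_l$, for $k\le K$.

Here $\Delta_l=\xi_{\lambda_l}-\xi_{\lambda_{l+1}}$ for $l<K$, and $\Delta_K=\xi_{\lambda_K}$. The last two families are non-increasing in $k$. They take values in $[0,2]$ because $(\xi_{\lambda_k}(w))_k\in\mathcal D$.

On $\{W\notin A\}$, both $e^{-\mu X/Y}$ and $\chi\mu\lambda X$ are non-decreasing functions of $Y$ with values in $[0,1]$. They are therefore mixtures of indicators of half-lines and of the zero function.

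On $\{W\in A\}$, we have $e^{-\mu X/Y}=e^{-\mu}(\mathbf 1_{Y\ge0}-\mathbf 1_{Y>0})+g(\xi_\lambda(W),Y)$ and $\mu\lambda X=\lambda\xi_\lambda(W)$. At grid points, $\lambda_k\xi_{\lambda_k}=G_k-G'_k$. Between them, $\lambda\xi_\lambda$ is a convex combination of two such functions, because the interpolation is linear in $1/\lambda$.

For $\lambda=\infty$, both premiums are zero. This proves (6.6) for $C_1$ large.

**Step 2: conclusion.** Work on the intersection of this event with that of Lemma 6.1. By (6.6), every contract of the menu satisfies

$$\pi(X)\le\hat p(X)\le\pi(X)+2\eta/(\mu\lambda),$$

which gives point 1. The regret never exceeds $e^{\mu f(\infty)}$, so for point 2 we may assume $2\eta\le1$.

Let $X$ be a reference contract, and take $X'$ from Proposition 6.2 with $h=2\eta$. Then $\hat p(X')\le\pi(X)$. By (6.6) and the definition of $\hat X$,

$$\begin{aligned}e^{\mu f(\hat p(\hat X))}D_\mu(\hat X)&\le e^{\mu f(\hat p(X'))}\hat D_\mu(X')+2\eta\,e^{\mu f(\infty)}\\&\le e^{\mu f(\pi(X))}D_\mu(X)+(5\eta+C\epsilon)\,e^{\mu f(\infty)}.\end{aligned}$$

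Take the infimum over $X$. To conclude, note that $(v/n)\log(en/v)\le2\sqrt{v/n}$, and that $\log(1/\delta)/n$ is bounded by its square root since $\epsilon\le1/4$. ∎

### 6.5 Proof of Theorem 4.1

Constants now depend on $\mu$, $f$ and $\chi$. Both parts use the same model.

**Step 1: the model.** For $\zeta>0$, let $\Gamma(p)=e^{\mu f(p)}(1+e^{-p/\zeta})$. As $\zeta\to0$, $\Gamma(\sqrt\zeta)$ tends to $e^{\mu f(0)}$. This is smaller than both $\Gamma(0)=2e^{\mu f(0)}$ and $\Gamma(\infty)=e^{\mu f(\infty)}$. We can thus fix $\zeta$ so that $\inf\Gamma<\min(\Gamma(0),\Gamma(\infty))$. Let $\zeta r>0$ be the smallest minimizer of $\Gamma$.

The set $\mathcal W$ consists of a table with $J$ rows and $B$ columns, and of two further states $0$ and $1$. An unknown $\theta\in\{1,\dots,B\}^J$ marks one cell in each row. Given $W=w$, the loss equals $y_w$ with probability $p_w$, and zero otherwise. We take $p_0=0$ and $p_1=1$. In the table, $p_w=p_+$ on marked cells and $p_w=p_-$ elsewhere, where $1/(2\chi)\le p_-<p_+<1$.

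Paying one unit upon a claim in state $w$ costs $1$ through the index and $\chi p_w$ through indemnification. For $w\ne0$, let $k_w^*=\min(1,\chi p_w)$. On marked and unmarked cells respectively, let $r_w$ be

$$r_+=\mu+\log\frac{p_+/k_+^*}{p_-/k_-^*}\in[\mu,\mu+\log\chi],\qquad r_-=\mu.$$

Put $\alpha=\min(1,r)/2$. On the table, set $m_w=\alpha/(JB)$ and $\nu_w=m_wp_we^{-r_w}$, so that $\nu_w\ge c/(JB)$. The sums over the table

$$\Sigma_1=\sum\nu_w,\qquad\Sigma_2=\sum\nu_wr_w,\qquad\Sigma_3=\sum m_w(1-p_w)$$

are at most $\alpha$ and do not depend on $\theta$. Define

$$\nu_1=1-\Sigma_1,\qquad r_1=(r-\Sigma_2)/\nu_1\in(0,2r],\qquad m_1=\nu_1e^{r_1},\qquad m_0=e^{\mu+r}-\Sigma_3.$$

The total $\bar m$ of all the $m_w$ lies in $[1,C]$. Finally, let

$$\mathbb P(W=w)=m_w/\bar m,\qquad y_w=\mu\,\bar m\,\zeta\,p_we^{-r_w}/k_w^*\quad(w\ne0).$$

By the choice of $r_\pm$, $y_w$ is constant on the table. The losses are bounded by a constant, and neither the $y_w$ nor the law of $W$ depend on $\theta$. From now on, sums run over all $w\ne0$. We have $\sum\nu_w=1$ and $\sum\nu_wr_w=r$.

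**Step 2: the regret of an arbitrary contract.** Consider a contract with trigger $A$ and premium $\pi$. Let $\rho_wy_w/\mu$ be its payment upon a claim in state $w$. Let $k_w=1$ if $w\in A$, and $k_w=\chi p_w$ otherwise. Then

$$\pi\ge\zeta\sum\nu_w\frac{k_w}{k_w^*}\rho_w,\qquad D_\mu=\frac1{\bar m}\Big(e^r+\sum\nu_we^{r_w-\rho_w}\Big).$$

Suppose $\pi<\infty$. Put $t=\pi/\zeta-r$, $u_w=\rho_w-r_w-t$ and $\psi(u)=e^{-u}-1+u\ge0$. We have

$$\sum\nu_we^{-u_w}=1+\sum\nu_w\psi(u_w)+\frac\pi\zeta-\sum\nu_w\rho_w\ge1+\mathfrak R,$$

where

$$\mathfrak R=\sum\nu_w\left[\psi(u_w)+(k_w/k_w^*-1)\rho_w\right]$$

is a sum of non-negative terms. It follows that

$$-\mathfrak L\ge\frac{e^r}{\bar m}\left(\Gamma(\pi)+e^{-\pi/\zeta}\,\mathfrak R\right).$$

If $\pi=\infty$, then $-\mathfrak L\ge e^r\Gamma(\infty)/\bar m$.

Let $X_\theta$ be the contract with $\rho_w=r_w$ and $k_w=k_w^*$ that pays nothing in state $0$ and no indemnity without a claim. It has premium $\zeta r$ and attains $-\mathfrak L=e^r\min\Gamma/\bar m$. It will be a reference contract in both cases below.

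By the choice of $r$, there is $t_1$ such that $\Gamma(\pi)\ge\min\Gamma+c$ whenever $t\notin[-\mu/2,t_1]$. Therefore every contract satisfies

$$\text{regret}\ge c,\qquad\text{or}\qquad t\ge-\mu/2\ \text{ and }\ \text{regret}\ge c\,\mathfrak R.\tag{6.7}$$

In each case, we derive an estimator $\hat\theta$ from the contract and let $\Phi$ be the fraction of rows where it is wrong. If $E[\Phi]\ge1/4$ for uniform $\theta$, then $\mathbb P(\Phi\ge1/8)\ge1/8$ for some $\theta$.

**Step 3: the trigger.** Take $J=v$, $B=2$ and $p_\pm=(1\pm h)/\chi$, where $h=c_0\sqrt{v/n}$ and $c_0\le\min(1,\chi-1)/2$. Let $A_\theta$ consist of state $1$ and the marked cells. These $2^v$ sets form $\mathcal A$. The single payoff $a$ equals $y_wr_+/\mu$ on the table, $y_1r_1/\mu$ in state $1$, and zero in state $0$. Since $r_-=\mu$ means full indemnification, $X_\theta=X(A_\theta,\infty,a)$.

On a cell where $A$ and $A_\theta$ disagree, $k_w/k_w^*\ge1+h$. If $t\ge-\mu/2$, then either $\rho_w\ge\mu/4$ or $u_w\le-\mu/4$. In both cases, the cell contributes at least $ch/v$ to $\mathfrak R$.

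Set $\hat\theta_j=1$ if the first cell of row $j$ is in $A$, and $\hat\theta_j=2$ otherwise. Each wrong row contains a cell where $A$ and $A_\theta$ disagree. By (6.7), the regret is at least $ch\Phi$.

When $\theta$ changes in one row, the Kullback–Leibler divergence between the laws of the sample is at most $Cnh^2/v=Cc_0^2$. For $c_0$ small, Pinsker's inequality bounds their total variation distance by $1/2$. Each row is then wrong with probability at least $1/4$, which proves point 1.

**Step 4: the payoff.** Take $J=d$ and fixed values $1/\chi<p_-<p_+<1$, so that $k_w^*=1$. The only trigger is $\mathcal W$. The payoffs are $a_\theta(w)=y_wr_w/\mu$, with $a_\theta(0)=0$. A set shattered by their subgraphs must lie over distinct cells that can all be marked together. The pseudo-dimension is thus at most $d$.

Let $\hat\theta_j$ maximize $\rho_w$ in row $j$. If it selects $w'$ instead of the marked cell $w$, then $u_{w'}-u_w\ge\log(p_+/p_-)$. Hence $\psi(u_w)+\psi(u_{w'})\ge c$. By (6.7), the regret is at least $c\Phi/B$.

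Changing one row of $\theta$ gives a divergence of at most $C_2n/(dB)$. Let $z=n/d$ and $B=\lceil C_3z/\log(ez)\rceil$, with $C_3=\max(32,8C_2)$. Since $\log(ez)\le2\sqrt z$, we have $B\ge16\sqrt z$. The divergence is then at most $\frac18\log(ez)\le\frac14\log B$.

Apply Fano's inequality to each row, conditionally on the other rows of $\theta$. The row is wrong with probability at least $1-\frac14-\log2/\log B\ge\frac12$. As $1/B\ge c(d/n)\log(en/d)$, point 2 follows. ∎

### 6.6 Proof of Proposition 4.2

**Point 1.** By symmetry, assume that the procedure selects $\hat\theta\ge1/2$ with probability at least $1/2$ when all observations are zero. Let $Y=|W|$. Take $W=0$ with probability $1-\alpha$, and $W=bU$ otherwise, where $b>0$ and $U\ge1$ is Pareto distributed. If $\alpha(4n+m)\le1/2$, then $\hat\theta\ge1/2$ with probability at least $1/4$.

On this event, the premium is at least $\alpha b/2$, and $D_\mu\ge e^{-\mu}$. The choice $\theta=0$ has premium zero and $D_\mu\le e^{-\mu}+\alpha$. The regret is therefore at least

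$$e^{-\mu}e^{\mu f(\alpha b/2)}-e^{\mu f(0)}(e^{-\mu}+\alpha).$$

Take $\alpha$ small, and then $b$ large.

**Point 2.** Let $W$ be uniform on a table with $d$ rows and two columns, with one marked cell per row. Let $Y\in\{1,2\}$, with $\mathbb P(Y=1\mid W)$ equal to $1/2+h$ on marked cells and $1/2-h$ elsewhere. The payoffs are the indicators of the sets containing one cell per row, and all have premium $1/2$.

Choosing the unmarked cell in a fraction $\Phi$ of the rows gives the regret $e^{\mu f(1/2)}(e^{-\mu/2}-e^{-\mu})h\Phi$. Additional observations of $W$ carry no information on the marks. With $h=c_0\sqrt{d/n}$, the testing argument in Step 3 of Section 6.5 completes the proof. ∎
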